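# Newton-Raphson with exact line search in exponential families: exponential running time and PSPACE-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract:** Newton-Raphson safeguarded by a line search finds the maximum likelihood estimator (MLE) of a finite exponential family from any starting value, provided the MLE exists. We show that it can be exponentially slow, even when it starts at zero and the line search is exact. For every $d\ge4$ we construct a logistic regression with $d$ predictors, at most $105d$ observations and integer covariates of $O(d)$ bits. Its MLE has deviance below 6, yet after $2^{d-2}$ iterations the deviance is still at least 95% of its initial value. An analogous result holds for log-linear families on $O(d)$ points. The iterates can also be made to apply an arbitrary Boolean circuit repeatedly, so predicting the sign of a coefficient at a given iteration, written in binary, is PSPACE-hard. The results extend to all step sizes that satisfy the curvature condition of Okabayashi and Geyer with a constant exponentially small in $d$. They concern worst-case, badly scaled data and exact arithmetic.

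**Keywords and phrases:** exponential families, logistic regression, Newton-Raphson, line search, Klee-Minty cube, PSPACE.

## 1. Introduction

Logistic regressions and log-linear models are usually fitted by Newton-Raphson, in the form of iteratively reweighted least squares [15]. The plain iteration can diverge, so careful implementations control the step size [13]. Okabayashi and Geyer [16] proposed a safeguard that never evaluates the log likelihood $\ell$. Their update is

$$\eta_{k+1}=\eta_k+\alpha_kp_k, \tag{1}$$

where $p_k$ is an ascent direction and $\alpha_k>0$ satisfies the curvature condition

$$0\le\nabla\ell(\eta_k+\alpha_kp_k)^Tp_k\le c\,\nabla\ell(\eta_k)^Tp_k \tag{2}$$

for a fixed $c<1$. For a finite minimal family whose MLE exists, they proved convergence from every starting value when the angle between $p_k$ and the gradient stays bounded away from 90 degrees. They recommended (2) as a way to make Newton-Raphson usable from long range.

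Their aim was a method that is both automatic and fast, and their theorem establishes the first property. We ask about the second. Newton-Raphson is affine invariant, and an exact line search removes any dependence on a poorly chosen step. One might therefore hope that the number of iterations is polynomial in the length of the data. We show that it is not.

### 1.1. Iteration bounds in exponential families

Upper bounds are commonly stated in terms of a radius $R$, the size of the covariates times the diameter of the initial level set. They rest on the fact that the Hessian changes by a bounded factor when the linear predictors change by a bounded amount [4, 18]. Karimireddy, Stich and Jaggi [11] obtain $e^{O(R)}\log(1/\delta)$ iterations for damped Newton-Raphson to reach accuracy $\delta$. Trust region and regularized variants need $O(R\log(1/\delta))$ iterations [8, 11]. The radius can be exponential in the length of the data, so these bounds are not polynomial. Interior point methods do fit log-linear families in polynomially many iterations [6].

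The closest negative result we draw on is in [11], where a single exact line search step makes arbitrarily little relative progress on a two-dimensional example. Jarre and Toint [10] give specially built strictly convex functions on which Newton's method with line search fails. Ouyang and Squires [17] give hard logistic regressions for first-order methods. None of these results supplies a small data set that delays Newton-Raphson exponentially.

Our model for such a data set is the cube of Klee and Minty [12]. We use a deformed product [3] built from iterated tent maps, a device also familiar from [19]. Related polytopes show that log-barrier methods are not strongly polynomial [2], using coefficients with exponentially many bits. Hardness of predicting the simplex method was proved in [1, 7, 9], and we take from Fearnley and Savani [9] the idea of reducing from the iteration of a circuit. The new task here is to make the Newton iterates of a smooth, unconstrained likelihood follow such a polytope.

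### 1.2. Overview of results

We study the following algorithm.

> Set $\eta_0=0$.
> **for** $k=0,1,2,\dots$
>   Set $p_k=-[\nabla^2\ell(\eta_k)]^{-1}\nabla\ell(\eta_k)$.
>   Choose any $\alpha_k>0$ satisfying (2), and update by (1).
> **end for**

We call the resulting sequence a *run with constant $c$*. The case $c=0$ is exact line search, and its steps satisfy (2) for every $c$.

Theorem 3.1 gives data on which every run with sufficiently small $c$ makes little progress for $2^{d-2}$ iterations. Thus no value of $c$ makes (2) sufficient for a polynomial bound. Theorem 3.2 shows that a run can carry out any computation that uses polynomial space.

## 2. Background exponential family theory

Given vectors $a_1,\dots,a_n\in\mathbb R^d$, let

$$f(\eta)=\sum_{i=1}^n\psi(\langle a_i,\eta\rangle).$$

We consider two models.

1. *Logistic regression.* For covariates $x_i$ and binary responses $y_i$, put $a_i=(1-2y_i)x_i$ and $\psi(s)=\log(1+e^s)$. Then $\ell=-f$, and the deviance is $2f$.
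2. *Log-linear family.* The sample space is $\{0,\dots,n\}$ with counting measure. The natural statistic is $0$ at the point $0$ and $a_i$ at the point $i$, and the observed point is $0$. With $\psi(s)=e^s$ we have $\ell=-\log(1+f)$.

Suppose that no nonzero $\eta$ has $\langle a_i,\eta\rangle\le0$ for all $i$. Then $f$ has a positive definite Hessian and bounded level sets, so the MLE $\hat\eta$ exists and is unique. Newton directions satisfy the angle condition of [16] on the initial level set, so every run converges.

In both models the Newton direction of $\ell$ is a positive multiple of $p=-[\nabla^2f]^{-1}\nabla f$. For the second model this is the Sherman-Morrison formula. Write $F(\alpha)=f(\eta+\alpha p)$. The left inequality of (2) implies $F(\alpha)\le F(0)$. Hence, after rescaling the step size, (2) implies

$$cF'(0)\le F'(\alpha)\le0. \tag{3}$$

From now on we use only $p$ and (3). Multiplying all $a_i$ by a positive number divides all iterates by that number, so rational data suffice.

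## 3. Long range complexity of safeguarded Newton-Raphson

Proofs are in Appendix A. Both theorems hold for each of the two models, with an absolute constant $K$.

**Theorem 3.1** (Exponential running time). *For every $d\ge4$ one can compute, in time polynomial in $d$, vectors $a_1,\dots,a_n\in\mathbb Z^d$ with $100d\le n\le105d$ and entries at most $2^{Kd}$ in absolute value such that:*

*(a) the MLE exists, is unique, and satisfies $f(\hat\eta)<3$;*

*(b) every run with constant $0\le c\le2^{-Kd}$ satisfies $f(\eta_k)\ge0.95f(0)$ for all $k\le2^{d-2}$.*

In the logistic case $f(0)=n\log2$. In the log-linear case the MLE gives the observation probability above $1/4$, while these iterates give it probability below $1/(0.95n)$.

**Theorem 3.2** (Simulation of circuits). *Let $\Gamma:\{0,1\}^q\to\{0,1\}^q$ be a circuit with $g$ two-input NOR gates, let $B^0\in\{0,1\}^q$, and let $m\ge1$. In time polynomial in $g+q+m$ one can compute data with $d=O(g+q+m)$ that satisfy the size bounds and part (a) of Theorem 3.1 and have the following property. In every run with constant $0\le c\le2^{-Kd}$, and for every $1\le\nu<2^m$, the last $q$ coordinates of*

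$$\eta_{2+\nu(d-1)}$$

*are positive where $B^\nu=\Gamma^\nu(B^0)$ has a one and negative where it has a zero.*

**Corollary 3.3.** *For either model, the following problem is PSPACE-hard. Given integer data whose MLE exists, an index $i$, and an integer $T$ in binary, decide whether coordinate $i$ of $\eta_T$ is positive in the run with exact line search.*

The logistic regressions have no offsets or weights. They also have no intercept, but one can be added. Use each $a_i$ twice, with covariate $a_i$ and response 0, and with covariate $-a_i$ and response 1. The log likelihood is then even in the intercept. Newton-Raphson keeps the intercept at zero and produces the same remaining coordinates as before.

## 4. Construction of the data

We identify $a_i$ with the linear form $\langle a_i,\cdot\rangle$ and call it a *row*. Its value $s$ at a point is its *exponent*, and $e^s$ is its *weight*. The parameter is

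$$\eta=(\tau,x,\zeta,\xi_1,\dots,\xi_m,\omega_1,\dots,\omega_J),\qquad d=m+J+3.$$

For Theorem 3.1 we take $J=0$. Let $\varepsilon=2^{-C_0d}$, where $C_0$ is a large absolute integer, and put

$$Q=1024,\quad N=100d,\quad G=\varepsilon^{-1},\quad D=\varepsilon^{-2},\quad h=\varepsilon^3,$$

$$M_j=\varepsilon^{-9}Q^{-j},\qquad L_j=D/M_j=\varepsilon^7Q^j.$$

### 4.1. Objective and timer

Let $b=2$ for logistic regression and $b=1$ for the log-linear family. Take $N$ copies of the row $-bx$, two copies of $-b\tau/2$, and one copy of $b\tau/2$. These $N+3$ rows contribute $\chi(x)+\varphi(\tau)$ to $f$, where

$$\chi'(0)=-N,\quad\chi''(0)=N,\quad\varphi'(\log2)=0,\quad\varphi(\log2)\le2\sqrt2.$$

The number $\kappa=\varphi''(\log2)$ lies in $(1/2,1)$. Add the two *timer rows* $\zeta-D\tau$ and $-\zeta-D\tau$.

### 4.2. Counter

A *wall* is a row that is a negative multiple of a linear form called its *slack*. Put $\xi_0=x$. For each *level* $j=1,\dots,m$, give $\xi_j$ the two walls and the *gravity row*

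$$-M_j\big[\xi_j-v(\xi_{j-1}-2^{m-j}h\tau)\big]\quad(v=\pm1),\qquad\tfrac12\xi_j-jG\tau.$$

The bracket is the slack.

Define $T_0(\theta)=\theta$ and $T_j=|T_{j-1}-2^{m-j}|$. On $[0,2^m]$, $T_j$ is the distance to the nearest odd multiple of $2^{m-j}$. Each integer $0<\nu<2^m$ is therefore a zero of exactly one $T_j$, with $j\ge1$. Call that level $j(\nu)$.

Fix a cell $[\nu,\nu+1]$ with $0\le\nu\le2^m-1$. Inside it, $T_{j-1}-2^{m-j}$ has a constant sign $v_j$. So $T_j$ agrees on the cell with an affine function $T_j^\nu$ of slope $u_j=v_1\cdots v_j$. The wall with $v=v_j$ is the *floor* of level $j$, with slack $\sigma_j$. The *opposite wall* has slack $\bar\sigma_j=2\xi_j-\sigma_j$. Induction on $j$ gives

$$\xi_j=h\tau\,T_j^\nu\Big(\frac{x+\sum_{i\le j}u_i\sigma_i}{h\tau}\Big). \tag{4}$$

Write $j^-=j(\nu)$ if $\nu>0$, and $j^+=j(\nu+1)$ if $\nu+1<2^m$. These levels are distinct, with $u_{j^-}=1$ and $u_{j^+}=-1$. For every other level, $T_j\ge1$ on the cell. On passing to the next cell, the two walls of level $j^+$ exchange roles and all other floors stay the same.

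With $\gamma=(\nu+1)h$, equation (4) at level $j^+$ gives

$$x=\gamma\tau-\tfrac12\bar\sigma_{j^+}+\tfrac12\sigma_{j^+}-\sum_{i<j^+}u_i\sigma_i. \tag{5}$$

### 4.3. Circuit

Extend $\Gamma$ by $O(q)$ NOR gates so that, for every $i$ and all bits $\beta,\beta'$, some gate $E_{i\beta\beta'}$ is 0 exactly when input $i$ equals $\beta$ and output $i$ equals $\beta'$.

The variables $\omega_1,\dots,\omega_J$ are, in this order, *readers* $U_1,\dots,U_q$ that represent the inputs, one variable for each gate in topological order, and *registers* $R_1,\dots,R_q$. For each slack $\sigma$ and rate $\Lambda$ in Table 1, include the wall $-2D\sigma/\Lambda$.

**Table 1.** *Walls of the circuit.*

| Variable | Slack $\sigma$ | Rate $\Lambda$ |
|---|---|---|
| reader $U_i$, first wall | $U_i$ | 10 |
| reader $U_i$, second wall | $U_i-R_i$ | 10 |
| gate $A$, first wall | $A$ | 10 |
| gate $A$ with inputs $A',A''$, second wall | $A-\tau+2A'+2A''$ | 50 |
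| register $R_i$, one wall for each $(\beta,\beta')$ | $R_i-(4\beta-2)\tau+5E_{i\beta\beta'}$ | $51+4\beta'-4\beta$ |

Put $g_j=\varepsilon^{-8}Q^{-j}$. The gravity row of $\omega_j$ is $\omega_j/g_j-G\tau$ for a register and $\omega_j/g_j-2G\tau$ otherwise.

### 4.4. Starting value

One more row aims the first Newton direction. An extra observation is used for a similar purpose with gradient descent in [14].

Let $\bar\eta$ have $\tau=1$, $x=0$, $\zeta=D-G$, and floor slacks $\sigma_j=L_j$ for the cell $[0,1]$. Let its readers and gates equal 10, and let $R_i=4B_i^0-1$. With sums over the rows defined so far, put

$$s_i=\langle a_i,\bar\eta\rangle,\quad\lambda=-1-\sum_is_i,\quad Z=\lambda^2+\sum_is_i^2,\quad a_*=\frac1\lambda\sum_i(Z+s_i)a_i.$$

Here $\lambda\ge1$ and $|s_i|\le Z/2$. The last row is $a_*$. Direct substitution gives $\langle a_*,\bar\eta\rangle=-Z-\lambda$. Hence, summing over all rows including $a_*$,

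$$\sum_i\big(Z+\langle a_i,\bar\eta\rangle\big)a_i=0. \tag{6}$$

The row $a_*$ plays no later role. The timer exponents sum to $-2D\tau$. So if $\tau\ge1/2$ and all other exponents are at most 1, then

$$\langle a_*,\eta\rangle\le(Z/\lambda)(-D\tau+3n/2)\le-D/3. \tag{7}$$

## 5. Example: one round of the search

This section describes informally what Appendix A proves. To reduce $f$ appreciably, $x$ must grow to a value of order one. Each *round* increases it by only about $h\log2$.

At the start of a round almost all walls have tiny weight, and the Fisher information effectively ignores them. The gravity rows pull the variables down, and each line search ends when one variable lands on a wall. That wall then has enough weight to hold the variable in place. The circuit variables land first, and in doing so they evaluate $\Gamma$. The counter variables land next. Then $x$ advances until the opposite wall of level $j^+$ is reached. At this *vertex*, equation (5) ties $x$ to $\tau$ and the walls.

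Write (5) as $x=\gamma\tau+\sum_i\mu_iz_i$, where the $z_i$ are wall exponents, and put $\rho_i=N\mu_ie^{-z_i}$. The next step corrects $\tau$ and has size close to 1. It changes $\rho_i$ to approximately $\rho_ie^{1-\rho_i}$, which is less than 1 unless $\rho_i=1$. The following direction therefore moves away from every wall in contact except the newest, as Table 2 shows. The timer ends that step. All other contacts have now been released at once, and the next round begins.

**Table 2.** *Approximate values at a vertex. Here $M$ is the constant $M_j$ of the level concerned.*

| Row | Weight | $\mu$ | $\rho$ | $\rho e^{1-\rho}-1$ |
|---|---|---|---|---|
| opposite wall, level $j^+$ | $N/(2M)$ | $1/(2M)$ | $1$ | $0$ |
| floor, level $j^+$ | $N/M$ | $-1/(2M)$ | $-1/2$ | $-3.24$ |
| floor, $j<j^+$, $j\ne j^-$, $u_j=1$ | $N/(3M)$ | $1/M$ | $3$ | $-0.59$ |
| floor, $j<j^+$, $u_j=-1$ | $N/M$ | $-1/M$ | $-1$ | $-8.39$ |
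| floor, level $j^-$, if $j^-<j^+$ | $N/(2M)$ | $1/M$ | $2$ | $-0.26$ |
| other walls in contact, timer | | $0$ | $0$ | $-1$ |

## 6. Discussion

The curvature condition guarantees convergence of Newton-Raphson, but it does not guarantee a polynomial number of iterations, even from the usual starting value. The obstacle is the search direction. Fisher information at the current point carries almost no trace of observations that will matter a short distance away.

The examples also bear on the questions about stopping and switching methods raised in [16]. After the first iteration, the total change in $f$ over all the rounds is exponentially small in $d$. A rule that stops on a small change in the log likelihood would accept one of these iterates, although it is far from the MLE.

The results have limits. The data are artificial and badly scaled. For a fixed constant such as $c=0.2$, we prove that some admissible run is slow, not that all are. The proof does not cover step halving. Finally, Corollary 3.3 concerns the iterates and does not say that the MLE itself is hard to compute.

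## Appendix A: Proofs

Throughout, $0\le c\le\varepsilon^{16}$. The symbol $O(z)$ denotes a quantity bounded in absolute value by $2^{Cd}|z|$, where $C$ is absolute and independent of $C_0$ and of the round. We choose $C_0$ last, so $O(\varepsilon^{1/2})$ is smaller than any required constant. A quantity is *negligible* if its absolute value is at most $\exp(-\varepsilon^{-1/2})$. For a linear form $s$, the *velocity* $\dot s$ is its value at the Newton direction $p$.

For $s\le0$, both $\psi'(s)$ and $\psi''(s)$ lie in $[e^s/4,e^s]$ and equal $e^s(1+O(e^s))$.

Put $W=100N/M_m=O(h^3)$. A wall is *heavy* if its weight lies in $[\varepsilon^{11},W]$. Its exponent is then at least $-G/10$. A row is *remote* if its exponent is at most $-D/100$. A point is *regular* if the following hold.

- **(R1)** $\tau=\log2+O(h)$, $x=O(h)$, and all $\xi_j,\omega_j$ are $O(1)$.
- **(R2)** Each $\xi_j$ and $\omega_j$ is either *airborne*, meaning that all its walls are remote, or *landed*, meaning that one is heavy and the others are remote.
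- **(R3)** If a gate is landed on its second wall, its inputs are landed on their first walls. If a register is landed on a wall involving $E_{i\beta\beta'}$, that gate is landed on its first wall.
- **(R4)** One timer row has exponent at least $-G-2$ and weight at most $W$.

The other timer row is then remote, and so is $a_*$ by (7). The *leading rows* are the timer row in (R4), the heavy walls, and the gravity rows of airborne variables. All remaining rows outside $\varphi$ and $\chi$ are *idle*.

**Lemma A.1.** *At a regular point, $\dot\tau=O(h)$, $\dot x=1+O(h)$, and $\dot z=-1+O(h^3)$ for every leading row $z$.*

*Proof.* Together with $\tau$ and $x$, the leading rows form a triangular system. Solve first for $\zeta,\xi_1,\dots,\xi_m$, and then for circuit variables that are airborne or on first walls. By (R3) we can then solve for the remaining gates, registers and readers, in that order. We use these forms as coordinates. Every row has coefficients bounded by a fixed power of $1/\varepsilon$.

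An idle row has exponent at most $-G/2$. Moreover, it involves only leading rows whose exponents exceed its own by at least $G/2$. For remote rows this holds because leading exponents are at least $-(m+2)G$. The gravity row of a landed $\xi_j$ involves only heavy walls and gravity rows of smaller levels. That of a landed reader involves only heavy walls and possibly the gravity row of a register. Those of landed gates and registers involve only heavy walls. The claim follows from the coefficients of $G\tau$.

Divide the Newton equations for $\tau$, $x$ and $z$ by $\varphi''(\tau)$, $\chi''(x)$ and $\psi''(z)$, respectively. Idle rows make negligible contributions to the resulting matrix and right side. Without them the system is

$$\dot\tau=-\varphi'/\varphi'',\qquad\dot x=-\chi'/\chi'',\qquad\dot z=-\psi'(z)/\psi''(z),$$

which gives the result. ∎

**Lemma A.2.** *Suppose that, along the Newton ray from a regular point, a remote wall with velocity $V\ge M_m/2$ reaches exponent 0 at some $\alpha^*\le2h$. Suppose that (R1) holds and all other remote rows stay remote on $[0,\alpha^*]$. Then the step ends before $\alpha^*$, with that wall at weight $(1+O(h))N/V$.*

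*Proof.* Let $s(\alpha)$ be the exponent of the wall. By Lemma A.1, on $[0,\alpha^*]$,

$$F'(\alpha)=-N+O(h)+V\psi'(s(\alpha)).$$

This is positive at $\alpha^*$, so convexity and (3) give $\alpha<\alpha^*$. Condition (3) then gives $V\psi'(s(\alpha))=N+O(h)$. ∎

A *vertex* satisfies the conditions for a regular point, with every counter variable on its floor and every circuit variable landed, except that both walls of level $j^+$ are heavy. Both count as leading. By (5), $\tau$ and the leading exponents $z_i$ are coordinates, and

$$x=\gamma\tau+\sum_i\mu_iz_i$$

with the coefficients $\mu_i=O(h^3)$ listed in Table 2. Put $\rho_i=N\mu_ie^{-z_i}$ and $\tau_\nu=\log2+\nu hN/\kappa$.

**Lemma A.3.** *At a vertex with all $|\rho_i|\le10$,*

$$\dot\tau=\tau_{\nu+1}-\tau+O(h^2),\qquad\dot z_i=\rho_i-1+O(h). \tag{8}$$

*Write a superscript $\alpha$ for values along the Newton ray. While (R1) holds,*

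$$F'(\alpha)=\big[\kappa(\tau^\alpha-\tau_{\nu+1})+O(h^2)\big]\dot\tau+\sum_i\big[\psi'(z_i^\alpha)-N\mu_i(1+O(h))\big]\dot z_i+I(\alpha), \tag{9}$$

*where $I(\alpha)$ is the contribution of the idle rows.*

*Proof.* Let $Y=-\chi'(x)-\chi''(x)\dot x$. Idle rows are treated as in Lemma A.1. Apart from them, the Newton equations are

$$\varphi'(\tau)+\varphi''(\tau)\dot\tau=\gamma Y,\qquad\psi'(z_i)+\psi''(z_i)\dot z_i=\mu_iY.$$

They give $\dot\tau=O(h)(1+|Y|)$ and $\dot z_i=O(1+|Y|)$. Hence $\dot x=O(h^2)(1+|Y|)$, and so $Y=N+O(h)$. Now (8) follows from

$$\varphi'(\tau)=\kappa(\tau-\log2)+O(h^2),\qquad\varphi''(\tau)=\kappa+O(h).$$

Equation (9) is the chain rule with $\chi'(x^\alpha)=-N+O(h)$. ∎

We say that a point is in *state $\nu$* if the following hold, with floors defined by the cell $[\nu,\nu+1]$.

- **(S1)** $|x-\nu h\tau|\le\varepsilon^6$ and $|\tau-\tau_\nu|\le\varepsilon^{7/2}$.
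- **(S2)** Every floor except that of level $j^-$ has exponent in $[-12D,-D/3]$. If $\nu>0$, the floor of level $j^-$ has weight within 1% of $N/(2M_{j^-})$, and its opposite wall has exponent in $[-12D,-D/3]$.
- **(S3)** One timer row has exponent at least $-G$ and weight at most $5N/M_m$.
- **(S4)** Readers and gates lie in $[8\tau,14\tau]$, and $|R_i-(4B_i^\nu-1)\tau|\le\tau/100$.

By (4) and Table 1, such a point is regular.

**Lemma A.4.** *The iterate $\eta_1$ is in state 0.*

*Proof.* At zero the gradient is $\psi'(0)\sum a_i$ and the Hessian is $\psi''(0)\sum a_ia_i^T$. By (6), the Newton direction is $b\bar\eta/Z$.

Parametrize the ray as $\tau\bar\eta$. The numbers $s_i$ of Section 4.4 are $O(\varepsilon^{-6})$, so the initial slope is $O(\varepsilon^{-12})$. By (3), the final slope is $O(\varepsilon^4)$.

Every row outside $\varphi$ and $\chi$ has exponent at most $-G/2$ at $\bar\eta$. Thus the slope is at most $\varphi'(1/2)<-1/10$ for $\tau\le1/2$, and it equals $\varphi'(\tau)$ up to a negligible error for $\tau\ge1/2$. Hence $\tau=\log2+O(\varepsilon^4)$. Conditions (S1)–(S4) follow from the definition of $\bar\eta$. ∎

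**Lemma A.5.** *From state $\nu\le2^m-2$, the run reaches state $\nu+1$ in exactly $d$ iterations if $\nu=0$, and in exactly $d-1$ iterations otherwise.*

*Proof.* The round has five stages. Let *time* be the sum of the step sizes since the round began.

In the first three stages every step starts at a regular point, and time stays below $2h$. By Lemma A.1, over these stages $\tau$ changes by $O(h^2)$, and the weight of a row changes by a factor $1+O(h)$ while that row is leading. The same lemma gives

$$\begin{aligned}
\dot\xi_j&=-2+O(\varepsilon^2)&&\text{if $\xi_j$ is airborne},\\
\dot\sigma_j&=O(h^3)&&\text{if $\xi_j$ is on its floor},\\
\dot\xi_j&=u_j+O(h)&&\text{if $\xi_1,\dots,\xi_j$ are all on their floors}.
\end{aligned}\tag{10}$$

So no counter slack changes faster than 5. Since $65/Q<1/12$, we obtain:

$(*)$ *A wall of level $j$ whose initial slack is at least $L_j/3$ has slack at least $L_j/4$, and is remote, up to time $13L_{j-1}$.*

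Up to time $13L_m$ we have $x/(h\tau)=\nu+O(\varepsilon^3)$ and $\sigma_j=O(\varepsilon^7)$. By (4), the opposite walls of levels other than $j^-$ then have slack at least $h$, and are remote.

*Stage 1: the circuit lands, in $J$ steps.* An airborne $\omega_j$ has velocity $-g_j(1+O(\varepsilon^2))$. A landed one has velocity $O(\varepsilon^2)$, except that a reader on its second wall moves with its register. Heavy circuit walls have slack $O(\varepsilon)$.

We show by induction that $\omega_1,\dots,\omega_J$ land in order, one per step, with $\omega_j$ landing by time $10/g_j$. By that time every later variable has fallen by less than $\tau/50$. The landing positions, up to $O(\varepsilon)$, are as follows.

- A reader with $B_i^\nu=0$ lands on its first wall at 0, while $R_i\approx-\tau$. A reader with $B_i^\nu=1$ lands on its second wall at $R_i\approx3\tau$.
- A gate whose inputs both have logical value 0 lands on its second wall at $\tau$. Any other gate has an input of size at least $\tau-O(\varepsilon)$, and lands on its first wall at 0. So gates take their correct logical values, multiplied by $\tau$.
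- A register $R_i$ lands at $(4\beta-2)\tau$, on the wall with $\beta=B_i^\nu$ and $\beta'=B_i^{\nu+1}$. This is its only wall whose gate $E_{i\beta\beta'}$ is 0. If $\beta=1$, the register carries its reader down to $2\tau$.

Each fall has length at most $14\tau$, which gives the time bound. The list also verifies (R3).

We check that every circuit wall other than the heavy ones and the one being approached has slack at least $\tau/2$ throughout, and is therefore remote. Readers and gates whose turn has not come exceed $7\tau$, while registers are below $4\tau$. For a register whose turn has not come, walls with $\beta=B_i^\nu$ have slack at least $0.9\tau$. Any register wall whose gate has logical value 1 has slack at least $(-2-2+5)\tau-O(\varepsilon)$. For a reader or gate that is falling in its turn or has landed, the unused wall has slack at least $0.9\tau$ by the list above. This remains true when a reader is carried down to $2\tau$.

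Lemma A.2 therefore applies at each step. The slack of the approached wall closes at a speed within 1% of $g_j$, so the wall acquires a weight between $\varepsilon^{10}$ and $O(\varepsilon^{10})$ and is heavy. The stage ends by time $O(\varepsilon^8)<L_0$. By $(*)$, no remote counter wall interferes.

*Stage 2: the counter lands, in $m$ steps if $\nu=0$ and $m-1$ steps otherwise.* Level $j^-$ is already landed. Suppose that levels $1,\dots,j-1$ have landed by time $13L_{j-1}$, and that $j\ne j^-$. By (10),

$$\dot\sigma_j=-(2+u_j)+O(\varepsilon^2).$$

The slack $\sigma_j$ is at most $12L_j+65L_{j-1}$, so it would reach zero before time $13L_j$.

By $(*)$, the floors of later airborne levels stay remote until then. The opposite wall of level $j^-$ is remote by $(*)$ until all earlier levels have landed. After that its slack has velocity $2+O(h)$, so it stays remote. Lemma A.2 shows that level $j$ lands, with weight

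$$(1+O(\varepsilon^2))\frac{N}{(2+u_j)M_j}.$$

*Stage 3: one step to the vertex.* All variables are now landed. By (5), $\bar\sigma_{j^+}$ has velocity $-2+O(h)$, and it would reach zero when $x/(h\tau)=\nu+1+O(\varepsilon^4)$. The opposite wall of level $j^-$ keeps receding. The other opposite walls have slack at least $h$ by (4).

By Lemma A.2, the step ends at a vertex where the opposite wall of level $j^+$ has weight $(1+O(h))N/(2M_{j^+})$. Call this the *new wall*. Its value of $\rho$ is $1+O(h)$. The other values of $\rho$ are those in Table 2, with relative error at most 2%, and at most $O(\varepsilon^2)$ outside level $j^-$.

*Stage 4: one step of size close to 1.* By (S1),

$$\delta:=\tau_{\nu+1}-\tau=hN/\kappa+O(\varepsilon^{7/2}),$$

so $h\le\delta=O(h)$. For $\alpha\le2$, equation (8) shows that leading exponents change by at most 5 and circuit variables by $O(\varepsilon^2)$. Counter slacks not belonging to heavy walls change by $O(h^2)$. Thus remote rows stay remote, and $I(\alpha)$ is negligible. Equation (9) becomes

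$$F'(\alpha)=\kappa\delta^2(\alpha-1)+O(h^3).$$

By (3), $\alpha=1+O(h)$. We arrive at another vertex, where $\tau=\tau_{\nu+1}+O(h^2)$ and each $\rho_i$ has become $\rho_ie^{1-\rho_i}+O(h)$.

*Stage 5: one step that releases the walls.* By (8) and Table 2, we now have $\dot\tau=O(h^2)$, and the new wall has velocity $O(h)$. Every other leading row has velocity in $[-8.5,-1/4]$. The floor of level $j^+$ has velocity in $[-3.25,-3.23]$. Heavy circuit walls and the leading timer row have velocity $-1+O(h)$.

Let $s$ be the exponent of the other timer row. The two timer exponents sum to $-2D\tau$, so $\dot s=1+O(h)$. Hence $s$ reaches zero at

$$\alpha^*=2D\tau+O(G).$$

On $[0,\alpha^*]$ we have $\tau^\alpha=\tau_{\nu+1}+O(\varepsilon^4)$. The slacks in (5) and all floor slacks are $O(\varepsilon^7)$, so $x^\alpha-\gamma\tau^\alpha=O(\varepsilon^7)$. By (4), idle counter walls stay remote.

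At any $\alpha=2D\tau+O(G)$, each heavy circuit wall has acquired slack $\Lambda\tau+O(\varepsilon)$. Solving the equations of Table 1 gives these positions, up to $O(\varepsilon)$:

$$\begin{aligned}
&\text{variable on its first wall:}&&10\tau,\\
&\text{gate on its second wall:}&&(1-40+50)\tau=11\tau,\\
&\text{register:}&&(4\beta-2-50+51+4\beta'-4\beta)\tau=(4\beta'-1)\tau,\\
&\text{reader on its second wall:}&&R_i+10\tau.
\end{aligned}\tag{11}$$

Every circuit slack exceeds $\tau$ there. Slacks are affine in $\alpha$, so idle circuit walls stay remote on $[0,\alpha^*]$. Gravity rows and $a_*$ remain negligible. Up to a negligible error, then, $I(\alpha)=\psi'(s^\alpha)\dot s$.

In (9), the first term is $O(Dh^4)=O(\varepsilon^{10})$, and the new wall contributes $O(h^4)$. The other leading rows contribute

$$-P(\alpha)+N\sum_i\mu_i|\dot z_i|+O(h^4),\qquad P(\alpha)=\sum_i\psi'(z_i^\alpha)|\dot z_i|.$$

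Here $0\le P(\alpha)=O(h^3)$, and $P(\alpha)$ is negligible for $\alpha\ge D/2$. In the sum $\sum\mu_i|\dot z_i|$, the floor of level $j^+$ contributes between $-1.625/M_{j^+}$ and $-1.615/M_{j^+}$. Earlier levels contribute at most $8.5/(1023M_{j^+})$ in absolute value. Therefore

$$F'(\alpha)=-\frac{\vartheta(\alpha)N}{M_{j^+}}-P(\alpha)+(1+O(h))\psi'(s^\alpha),\qquad1.5\le\vartheta(\alpha)\le2.$$

This is positive at $\alpha^*$, so the step ends earlier. Since $cF'(0)=O(\varepsilon^{25})$, the left inequality in (3) forces $e^{s^\alpha}\ge N/M_{j^+}$. Consequently $\alpha=2D\tau+O(G)$ and $P(\alpha)$ is negligible. The right inequality in (3) then gives $e^{s^\alpha}\le5N/M_{j^+}$.

We now verify state $\nu+1$. The last two bounds give (S3). The estimates for $\tau^\alpha$ and $x^\alpha$ give (S1). Equation (11), with $\beta'=B_i^{\nu+1}$, gives (S4).

For (S2), note that $\alpha/D=2\log2+O(\varepsilon)$. Each old floor, having velocity in $[-8.5,-1/4]$, ends with exponent in $[-12D,-D/3]$. The exponent of the new wall has changed by only $O(Dh)=O(\varepsilon)$ since Stage 3, and this wall is the floor of level $j^+$ in the next cell. This proves (S2).

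The number of steps is $J+m+3=d$ if $\nu=0$, and $d-1$ otherwise. ∎

*Proof of Theorems 3.1 and 3.2.* Besides the $N$ copies of $-bx$ there are at most $3m+5J+6\le5d$ rows, so $100d\le n\le105d$. The coefficients are rational, are computable in polynomial time, and have numerators and a common denominator whose bit lengths are at most a constant times $d$. Clearing the denominator gives the size bound. Choose $K\ge16C_0$ large enough to cover it.

Suppose all exponents at $\eta$ are nonpositive. The rows of $\varphi$ give $\tau=0$, and the timer gives $\zeta=0$. Gravity gives $\xi_j\le0$ and the walls give $\xi_j\ge|\xi_{j-1}|$, so $x$ and all $\xi_j$ vanish. Gravity and the first walls force readers and gates to vanish. Gravity and the register walls then force the registers to vanish. Thus $\eta=0$, and the MLE exists and is unique.

Next take $\tau=\log2$, $x=\log(10N)$, $\zeta=0$ and $\xi_j=x+j$, with circuit variables equal to $\log2$ times those of $\bar\eta$. All rows outside $\varphi$ and $\chi$ have negligible weight, by inspection and (7). So $f<2\sqrt2+0.11<3$ at this point, which proves (a).

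By Lemmas A.4 and A.5, the iterate $\eta_{2+\nu(d-1)}$ is in state $\nu$ for $1\le\nu<2^m$. Condition (S4) proves Theorem 3.2.

In every state,

$$f=\varphi(\log2)+N\psi(0)+O(h)\ge0.95\,n\psi(0)=0.95f(0).$$

For $J=0$ the last state has index $2+(2^m-1)(m+2)\ge2^{m+1}=2^{d-2}$. Since $f(\eta_k)$ is nonincreasing, Theorem 3.1(b) follows. ∎

*Proof of Corollary 3.3.* Take a deterministic machine that decides a PSPACE-complete language in polynomial space. Encode its configurations by $q$ bits, with halting configurations fixed and with first bit equal to 1 exactly in accepting configurations. One transition is computed by a NOR circuit $\Gamma$ of polynomial size. The machine halts within $2^q$ transitions.

Apply Theorem 3.2 with $m=q+1$ and with $B^0$ the initial configuration. The machine accepts if and only if $R_1$ is positive at iteration $T=2+2^q(d-1)$. This integer has polynomially many bits. ∎
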